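# The Prediction Error Method Can Be Exponentially Suboptimal for Box–Jenkins Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note concerns the number of data points needed to identify a scalar Box–Jenkins system of order $n$. The system belongs to the model class, starts at rest, and is driven by Gaussian noise and an arbitrary deterministic input. A model is judged by its expected quadratic prediction cost for the same input and horizon. For large $n$ and a pole radius $\eta$ close to one, we show that the worst case sample size of the prediction error method is the smaller of $n/(1-\eta)$ and $e^{\Theta(n)}$, up to logarithmic factors. With fewer data its cost can be exponentially larger than the optimal cost, even when the output is white noise and the input is a step. Least squares for ARX models can fail in the same way. The failure is due to the method. A randomized correction of the noise model, which raises its order polynomially, needs only $O((n\log n)^{10})$ data points, with no stability margin, identifiability or excitation condition. Without a stability margin, every method needs at least of the order of $n^2$ data points.**

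***Index Terms*—Box–Jenkins models, finite sample, prediction error methods, sample complexity, system identification.**

## I. Introduction

The prediction error method (PEM) selects the model with the smallest mean squared prediction error on $N$ data points. Under the usual regularity conditions, the expected cost of this model exceeds the noise variance $\sigma^2$ by about $\sigma^2\dim\theta/N$, where $\theta$ is the parameter vector [5]. The poles do not appear in this formula.

Campi and Weyer [1] asked when such a formula can be trusted for finite $N$. Their bound on the excess cost is exponential in the order $n$ and diverges as the pole radius $\eta$ tends to one. It leaves open whether these dependencies come from the proof, from the method, or from the identification problem itself.

We answer this question for Gaussian systems which start at rest and belong to the model class. In this case PEM is the maximum likelihood method, so one would expect it to be hard to improve upon. The conclusions are as follows.

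1. For PEM, both dependencies are real. In the worst case, its cost is exponentially large until $N$ reaches the order of $n/(1-\eta)$ or becomes exponential in $n$ (Theorem 4.1). These two thresholds are sharp, up to logarithms and the constant in the exponent (Theorem 4.2).
2. For the problem, neither dependency is necessary. A randomized method, which returns a model of higher order, has a bound that is polynomial in $n$ and contains no pole locations, gains or properties of the input (Theorem 4.3).
3. The asymptotic value $n/N$ cannot be attained uniformly by any method (Theorem 4.4).

Section I-A explains the mechanism and Section I-B reviews earlier work. Sections II and III fix the setting. The results are in Section IV, and their proofs are in the appendices.

### A. A Motivating Example

Let the input be a unit step and the output be white noise, $y(t)=e(t)$. We fit a model of order $n$ with prediction error
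$$\epsilon(t)=H^{-1}\big(y(t)-Gu(t)\big).$$
The reasoning here is informal, and Appendix A makes it exact.

If poles at a distance of order $n/N$ from the unit circle are allowed, the step responses $Gu$ include a space of slowly varying signals whose dimension is proportional to $n$. Subtract from $y$ its projection on this space. The remainder has exponentially little energy in a band of width proportional to $n/N$ around frequency zero. The filter $H^{-1}$ can therefore have gain $e^{cn}$ in that band at almost no empirical cost.

Since $H$ is monic and minimum phase, $\log|H|$ has mean zero on the unit circle. The peak thus allows the gain of $H^{-1}$ at the other frequencies to fall to $e^{-c'n^2/N}$. The logarithm of the empirical cost decreases by order $n^2/N$, far more than the $n/N$ suggested by counting parameters. On a new record, however, the band is no longer empty, and the noise in it is amplified by $e^{cn}$. □

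The example in [1] relies on a model class which cannot describe the noise. Here the class contains the system, and the system has no dynamics at all.

### B. Relation to the Existing Literature

The bound in [1] has rate $N^{-1/2}$ and contains the factor $2^{4n}(1-\eta)^{-4n-1}$. It also covers undermodeling, which we do not treat. The closest later result is that of Stamouli, Ziemann and Pappas [13], who build on [17]. They obtain the rate $\dim\theta/N$ for PEM after a burn-in time which depends on mixing, excitation and identifiability constants. The recent bounds in [10] assume uniform exponential stability and bounded signals. Theorem 4.1 shows that a long burn-in cannot be avoided for PEM, and Theorems 4.2 and 4.3 need no excitation or identifiability condition.

Guarantees without mixing are known for parameter estimation in fully observed systems [12] and for online prediction along the observed trajectory [4]. Tu, Frostig and Soltanolkotabi [15] study the cost of linear regression on a new trajectory. From one trajectory they find the rate $n^2/N$, up to logarithms, when the dynamics are diagonalizable. Exponential lower bounds are known for exponentially growing regressors [15] and for parameter estimation in weakly excited systems [14]. Those lower bounds apply to all methods. We know of no earlier exponential gap between PEM and another method, nor of a bound for the full Box–Jenkins class which is both polynomial in the order and uniform in the poles.

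It is classical that estimating a trend distorts the estimated noise dynamics [8], [2]. Our example is a high order form of this effect.

Several tools are borrowed. Lemma B.3 follows the affinity argument for maximum likelihood [16], with nets obtained by counting sign patterns [6]. The random draw in Section IV-B is the exponential mechanism of [7], and we use it to permit reuse of the data, as in [3]. Lemma C.7 rests on a one-sided reproducing filter of the kind introduced by Juditsky and Nemirovski and developed in [9].

## II. The Identification Setting

### A. The Data Generation Mechanism

The observations satisfy
$$y(t)=G_0u(t)+H_0e(t),\qquad t=1,\dots,N, \tag{1}$$
where the $e(t)$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma>0$ is unknown. The input $u(0),\dots,u(N-1)$ is known and deterministic, and otherwise arbitrary. The system starts at rest: $u(t)=0$ for $t<0$, and $e(t)=y(t)=0$ for $t\le0$. Transfer functions are written in the delay variable $z=q^{-1}$.

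### B. Model Class

A vector $\theta\in\mathbb R^{4n}$ collects the coefficients of real polynomials $A,B,C,D$ of degree at most $n$, with $A(0)=C(0)=D(0)=1$ and $B(0)=0$. It defines
$$G_\theta=B/A,\qquad H_\theta=C/D .$$
ARX models are those with $C=1$ and $D=A$.

For $0<\eta\le1$, let $\Theta(n,\eta)$ be the set of $\theta$ for which each of $A,C,D$ has the form $\prod_{j=1}^n(1-\alpha_jz)$ with $|\alpha_j|\le\eta$. We assume that (1) corresponds to some $\theta_0\in\Theta(n,\eta)$. Unlike [1], we leave $B$ unrestricted and allow $\eta=1$ and $u(0)\ne0$.

## III. The Identification Criterion

Put $m_\theta=G_\theta u$ and $m_0=G_0u$. The prediction error and the two costs are
$$\epsilon(t,\theta)=H_\theta^{-1}\big(y(t)-m_\theta(t)\big),\qquad V_N(\theta)=\frac1N\sum_{t=1}^N\epsilon^2(t,\theta),\qquad \overline V_N(\theta)=EV_N(\theta).$$
The PEM estimate $\hat\theta_N$ is any minimizer of $V_N$ over $\Theta(n,\eta)$. A minimizer exists, because $(A,C,D)$ ranges over a compact set and $Bu$ over a fixed subspace. The number $\overline V_N(\hat\theta_N)$ is the expected cost of the estimate on an independent repetition of the experiment.

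Signals are regarded as vectors in $\mathbb R^N$, and $\mathbf e$ is the noise vector. Let $T[F]$ be the $N\times N$ lower triangular Toeplitz matrix of a filter $F$. The vector of prediction errors is
$$\epsilon_\theta=T_\theta\mathbf e+\mu_\theta,\qquad T_\theta=T[S_\theta],\qquad S_\theta=H_0/H_\theta,\qquad \mu_\theta=T[H_\theta^{-1}](m_0-m_\theta).$$
Since $T_\theta$ has unit diagonal, $\det T_\theta=1$ and
$$\mathcal E_N(\theta):=\frac{\overline V_N(\theta)-\sigma^2}{\sigma^2}=\frac1N\Big(\|T_\theta-I\|_F^2+\frac{\|\mu_\theta\|^2}{\sigma^2}\Big). \tag{2}$$
Thus the optimal cost is $\sigma^2$, and $\sigma^2\mathcal E_N(\hat\theta_N)$ is the quantity bounded in [1]. Definition (2) applies to models of any order.

Below, $c$ and $K$ are positive absolute constants whose values may change between occurrences, and $x\lesssim y$ means $x\le Ky$. Given $0<\delta\le1/4$, we write
$$\lambda=\log(N/\delta),\qquad \nu=n\lambda .$$

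## IV. Bounds on the Model Quality

### A. The Prediction Error Method

**Theorem 4.1:** There is an absolute constant $c>0$ with the following property. Suppose that
$$32n\le N\le e^{cn},\qquad N(1-\eta)\le cn. \tag{3}$$

(a) Let $u(t)=1$ for $t\ge0$, $G_0=0$ and $H_0=1$. With probability at least $1-e^{-n}$, every minimizer of $V_N$ over $\Theta(n,\eta)$ satisfies $\mathcal E_N\ge e^{cn}$.

(b) There are an input and a strictly stable ARX system in $\Theta(n,\eta)$ for which the same conclusion holds for unconstrained ARX least squares of order $n$.

Both conclusions extend to every model whose empirical cost is within a factor $\exp(n^2/(1000N))$ of the minimum.

*Proof:* See Appendix A. □

The last assertion shows that choosing the order from $\{0,\dots,n\}$ by AIC or BIC does not help. Under (3), with $c$ small, their penalties on $N\log V_N$ are less than $n^2/1000$.

**Theorem 4.2:** Let $\theta_0\in\Theta(n,\eta)$, $0<\eta\le1$, and let the input be arbitrary. With probability at least $1-\delta$, every minimizer of $V_N$ over $\Theta(n,\eta)$ satisfies
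$$\mathcal E_N(\hat\theta_N)\le\frac{(2+\lambda/n)^{Kn}}{N}, \tag{4}$$
and also
$$\mathcal E_N(\hat\theta_N)\le \frac{Kn\lambda}{N}\qquad\text{if}\quad N(1-\eta)\ge Kn\lambda\log(2n). \tag{5}$$

*Proof:* See Appendix A. □

### B. A Correction of the Noise Model

In the example, the dangerous band cannot be seen in the PEM residual, because the fit has emptied it. We therefore construct a second, deliberately rough, fit which is almost independent of the noise. Its residual reveals the dangerous bands, and we suppress them with notch filters.

Assume $N\ge K\nu^{10}/\delta^2$, and set
$$\ell=\lfloor N/\nu^2\rfloor,\qquad d=\lceil2\nu\rceil,\qquad \beta=\nu^4/N .$$
Let $\Gamma$ be the circle $|z|=e^{-1/N}$. An *arc* is a closed arc of $\Gamma$ of angle $\beta$.

Let $U$ be a sum of $d$ independent variables, each uniform on $\{0,\dots,\lfloor\ell/d\rfloor-1\}$, so that $0\le U<\ell$. It serves only to define a smooth truncation of a power series $F=\sum_jF_jz^j$ and a tapered transform of a signal $x$:
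$$[F]_\tau(z)=\sum_{j\ge0}\Pr(U\ge j-\tau)F_jz^j,\qquad \mathcal Fx=\frac1{\sqrt N}\Big[\sum_{t=1}^Nx(t)z^t\Big]_{N-\ell}.$$

The method has four steps. Ties are broken by any fixed measurable rule.

1. Apply PEM over $\Theta(n,1)$ to all the data, obtaining $(\hat G,\hat H)$. Apply it also to the first $\ell$ data points, obtaining a noise model $\tilde H$ and a minimal cost $\tilde\sigma^2$. If $\tilde\sigma=0$, return $(\hat G,\hat H)$.

2. For $x\in\mathbb R^N$, let $s(x)$ be the least integer $s\ge0$ such that
$$\|x\|_\infty\le s\tilde\sigma e^{2\nu},\qquad |\mathcal Fx|\le s\tilde\sigma\lambda^{3/2}|\tilde H|\ \text{ on $\Gamma$ outside at most $sn$ arcs}. \tag{6}$$
Let $\mathcal M$ be the set of vectors obtained by rounding the entries of $m_\theta$, $\theta\in\mathbb R^{4n}$, down to multiples of $\tilde\sigma e^{-2\nu}$. Draw $\tilde m$ from $\mathcal M$, giving $m$ a probability proportional to $e^{-s(y-m)}$.

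3. Mark the arcs which appear in (6) for $x=y-\tilde m$. Mark a smallest family of arcs covering $\{z\in\Gamma:|\tilde H|>e^2|\hat H|\}$. Add the complex conjugates of all these arcs. Let $\zeta_1,\dots,\zeta_J$ be the points of the unit circle at the central angles of the marked arcs.

4. Return the model $\theta^\dagger=(\hat G,\hat H/Q)$, where
$$Q(z)=\prod_{j=1}^J\left(\frac{1-\bar\zeta_jz}{1-(1-9\beta)\bar\zeta_jz}\right)^{d}.$$

The weights in step 2 are summable by Lemma B.1.

**Theorem 4.3:** Let $\theta_0\in\Theta(n,1)$, let the input be arbitrary, and let $N\ge K\nu^{10}/\delta^2$. With probability at least $1-K\delta$, the model $\theta^\dagger$ has order at most $K\nu^4$ and
$$\mathcal E_N(\theta^\dagger)\le\frac{K\,\big(n\log(N/\delta)\big)^{10}}{\delta^2N}.$$

*Proof:* See Appendix A. □

### C. The Required Number of Data Points

**Theorem 4.4:** Let $Kn\le N\le e^{cn}$ and $u(t)=1$ for $t\ge0$. Consider any method, possibly randomized, which returns a Box–Jenkins model of any order. There are $\theta_0\in\Theta(n,1)$ and $\sigma>0$ for which the returned model has $\mathcal E_N\ge cn^2/N$ with probability at least $1/3$.

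*Proof:* See Appendix A. □

Define the *sample size* of a method on $\Theta(n,\eta)$ as the least $N_0$ such that $\Pr(\mathcal E_N\le1)\ge3/4$ for all $N\ge N_0$, all inputs, all $\sigma$ and all $\theta_0\in\Theta(n,\eta)$.

**Corollary 4.5:** Let $n\ge K$ and $1-c\le\eta\le1$, and read $n/(1-\eta)$ as infinite when $\eta=1$. The sample size of PEM satisfies
$$\min\Big\{\frac{cn}{1-\eta},\,e^{cn}\Big\}\le N_{\rm PEM}\le\min\Big\{\frac{Kn}{1-\eta}\log^2\frac n{1-\eta},\;e^{Kn}\Big\}.$$
The sample size of the corrected method, run with a small constant $\delta$, is at most $K(n\log n)^{10}$. For $\eta=1$, every method has sample size at least $cn^2$.

*Proof:* For the lower bound on $N_{\rm PEM}$, take the largest $N$ allowed by (3). For the upper bound, use (4) and (5) with $\delta=1/4$. The other two claims follow from Theorem 4.3 and from Theorem 4.4 with $N$ a small multiple of $n^2$. □

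As long as $N\le e^{cn}$, the worst case behavior of PEM is thus governed by the number $N(1-\eta)/n$. When it grows from a small constant to a product of two logarithms, the excess cost drops from $e^{cn}$ to the asymptotic value $n/N$, up to a logarithm. With $1-\eta=e^{-n}$, all systems and models in the class are strictly stable, yet PEM needs exponentially many data points where polynomially many suffice.

## V. Conclusion and Discussion

For Gaussian Box–Jenkins systems in the model class, the dependence on order and poles found in [1] reflects a real weakness of PEM. A plant model can empty a narrow frequency band of the data, and a noise model can then exploit the empty band. Guarding against this removes both the exponential dependence on the order and the dependence on the poles.

Several questions remain. The optimal exponent of $n$ lies between $2$ and $10$, and we have not determined it. The corrected method raises the model order, and we make no claim that it can be computed efficiently. The constant $c$ produced by the proof of Theorem 4.1 is very small, so the theorem describes scaling and does not locate the orders at which the effect appears in practice. Undermodeling, feedback and validation with a different input are not covered.

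## Appendix A: Proofs of the Main Theorems

By scaling we take $\sigma=1$, except in the proof of Theorem 4.4. The symbol $\int$ denotes the average over $\omega\in[-\pi,\pi]$. The space of polynomial sequences of degree less than $j$ is $\mathcal P_j$, and $\Delta$ is the first difference. Define
$$\rho(\theta)=\log\det\frac{I+T_\theta T_\theta^T}{2}+\frac12\mu_\theta^T(I+T_\theta T_\theta^T)^{-1}\mu_\theta .$$
For $\theta\in\Theta(n,1)$ and $a>0$, let
$$f_a(\omega)=\log|S_\theta(e^{-a+i\omega})|,\qquad M(a)=\max_\omega e^{f_a(\omega)},\qquad L(a)=\int\log\cosh f_a .$$
Since $S_\theta(0)=1$ and $S_\theta$ has no zeros or poles in the open unit disc, $\int f_a=0$. Moreover, $M$ is nonincreasing and $M\ge1$. The lemmas used below are proved in Appendices B and C.

### A. Proof of Theorem 4.1

Taking $c$ small in (3) forces $n$ to be large. Put
$$k=\lfloor n/6\rfloor\ge n/7,\qquad a=\frac k{8N},\qquad r=e^{-a},\qquad \alpha=e^{-2a(1+i)},\qquad \tau=\frac{ka}4=\frac{k^2}{32N}.$$
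By (3), $a\le1/4$ and $|\alpha|<r\le\eta$. Define
$$D_1=(1-\alpha z)(1-\bar\alpha z),\qquad S=\frac{D_1^k}{(1-rz)^{2k}},\qquad F=\Big(\frac{8a}{1-rz}\Big)^{2k}.$$

*Step 1: the gain of $S$.* For $z=e^{i\omega}$, let
$$\xi=2\cosh a-2\cos\omega=|1-rz|^2/r,\qquad \xi_0=2\cosh a-2\cosh(2a(1+i)).$$
Since $|D_1|=|(1-\alpha z)(1-\alpha/z)|=e^{-2a}|\xi-\xi_0|$, we have
$$|S|^{1/k}=e^{-a}|\xi-\xi_0|/\xi .$$
The inequality $\cosh2a\cos2a\le1$ gives $\operatorname{Re}\xi_0\ge a^2$, and the power series of $\cosh$ gives $|\xi_0|\le10a^2$. Hence $|\xi-\xi_0|\le\xi$ when $\xi\ge50a^2$, and $|\xi-\xi_0|\le60a^2$ otherwise. It follows that
$$|S|^2\le e^{-2ka}(1+|F|^2)\quad\text{on the unit circle}. \tag{7}$$

*Step 2: emptying the band.* Let $\mathcal V=\{(r^tp(t))_{t=1}^N:p\in\mathcal P_{4k}\}$. Take $x\in\mathbb R^N$ orthogonal to $\mathcal V$, and extend it by zero to $\mathbb Z$. Convolution with $F$ is a normal operator on $\ell^2(\mathbb Z)$, so
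$$\|Fx\|=\|F^*x\|=\sup_{\|w\|=1}\langle x,Fw\rangle .$$
For $\|w\|=1$, put $g(t)=r^{-t}(Fw)(t)$, $1\le t\le N$. Then $\Delta^{2k}g(t)=r^{-t}(8a)^{2k}w(t)$. By Lemma C.5, the distance from $\mathcal V$ of the restriction of $Fw$ to $\{1,\dots,N\}$ is at most
$$\operatorname{dist}(g,\mathcal P_{4k})\le\Big(\frac N{4k}\Big)^{2k}e^{aN}(8a)^{2k}=e^{k/8}4^{-2k}\le e^{-2k}.$$
Therefore $\|Fx\|\le e^{-2k}\|x\|$. By (3), $e^{-4k}\le2\tau$. Parseval's identity and (7) now give
$$\|T[S]x\|^2\le e^{-8\tau}(1+e^{-4k})\|x\|^2\le e^{-6\tau}\|x\|^2. \tag{8}$$

*Step 3: a model with small empirical cost.* As $P$ ranges over the real polynomials of degree less than $4k$, the coefficient sequences of $zP/(1-rz)^{4k}$ range over $\mathcal V$. Choose $P$ so that this sequence is the projection $v$ of $\mathbf e$ on $\mathcal V$.

In case (a) the input has generating function $1/(1-z)$. Take
$$A=(1-rz)^{4k},\qquad B=z(1-z)P,\qquad C=(1-rz)^{2k},\qquad D=D_1^k.$$

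In case (b) let the system be $(1-rz)^{6k}y=e$, and let the input have generating function $(1-rz)^{-6k}$. Take the ARX model
$$A=(1-rz)^{4k}D_1^k,\qquad B=zD_1^kP.$$

Both models lie in $\Theta(n,\eta)$ and have prediction error $T[S](\mathbf e-v)$. By (8), the minimum of $NV_N$ is at most $e^{-6\tau}\|\mathbf e\|^2$. Since $2\tau\ge n^2/(1000N)$, every model $\theta$ considered in the theorem satisfies
$$\|\epsilon_\theta\|\le e^{-2\tau}\|\mathbf e\|. \tag{9}$$

*Step 4: no good model fits this well.* If $\mathcal E_N(\theta)<e^{cn}$, then (2) and (3) give $\|T_\theta\|,\|\mu_\theta\|\le2e^{cn}$. Apply Lemma B.2, using $1/\tau\le N$ and $8n\tau\le\tau N/4$. The probability that $\|\mathbf e\|\ge1$ and some such $\theta$ satisfies (9) is at most
$$\exp\Big(4n(K+5cn)-\frac34\cdot\frac{k^2}{32}\Big)\le e^{-2n}$$
for $c$ small enough. Finally, $\Pr(\|\mathbf e\|<1)\le0.7^N\le e^{-2n}$. ∎

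### B. Proof of Theorem 4.2

We work on the event of Lemma B.3, with $\theta=\hat\theta_N$.

*Proof of (4).* Let $a_0=n/N$ and $x=n+\lambda+\log M(a_0)$. Lemma C.1(i) gives $\log\|T_\theta\|\le n+\log M(a_0)$, so $\rho(\theta)\lesssim nx$.

Put $a=6x/N$. Then $Ne^{-aN/2}M(a/2)^2\le Ne^{-3x}M(a_0)^2\le1$, and Lemma C.3 yields $L(a)\lesssim na$.

Suppose $a\le1$. The function $f_{2a}$ is a Poisson integral of $f_a$, with kernel at most $3/a$. Since $f_a\le\log2+\log\cosh f_a$,
$$\log M(2a)\le\log2+3L(a)/a\lesssim n.$$
If $a>1$, the bound $\log M(2a)\lesssim n$ follows by estimating the $4n$ factors of $S_\theta$ separately. In both cases Lemma C.1(ii) gives
$$\log M(a_0)\le Kn+2n\log(4a/a_0)=Kn+2n\log(24x/n). \tag{10}$$
Thus $x/n\le K+\lambda/n+2\log(24x/n)$, which implies $x\lesssim n+\lambda$. Substitution in (10) gives $\|T_\theta\|\le(2+\lambda/n)^{Kn}$. Lemma C.2 with $W=I$ gives $N\mathcal E_N\lesssim\|T_\theta\|^2n(n+\lambda)$, and (4) follows.

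*Proof of (5).* Here $\eta<1$. Let $\Phi=\max_{|z|=1}\big|\log|S_\theta|\big|$, so that $\|T_\theta\|\le e^\Phi$. With $a=10\nu/N$, Lemmas B.3 and C.3 give
$$NL(a)\lesssim n(\lambda+\Phi). \tag{11}$$

The $j$th Taylor coefficient of $\log S_\theta$ has modulus at most $4n\eta^j/j$. Hence its Taylor polynomial $p$ of degree $h=\lceil\log(400n)/(1-\eta)\rceil$ approximates it within $1/100$ on the closed unit disc. The condition in (5) makes $N/(\nu h)$ larger than any prescribed constant. In particular, $a\le1/(4h)$.

Szegő's inequality [11] states that a polynomial $p$ of degree at most $h$ satisfies
$$\max_{|z|\le1}|p'|\le h\max_{|z|=1}|\operatorname{Re}p| .$$
So $|\operatorname{Re}p|$ is at least half its maximum at all points of the disc within distance $1/(2h)$ of a maximizer on the circle.

If $\Phi\ge1$, it follows that $|f_a|\ge\Phi/3$ on an interval of length $1/(2h)$, and hence $L(a)\gtrsim\Phi/h$. Then (11) gives $N\lesssim\nu h$, a contradiction. Therefore $\Phi<1$ and $\rho(\theta)\lesssim n\lambda$, and Lemma C.2 gives (5). ∎

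### C. Proof of Theorem 4.3

Write $g_\tau=[H_0]_\tau$. The polynomial $g_N$ agrees with $H_0$ up to degree $N$, so $T[g_N]=T[H_0]$. The aim is to bound $Qg_N/\hat H$ on $\Gamma$.

*Step 1: the preliminary estimate.* Apply Lemma C.4 to the first $\ell$ data points, with $b=1/N$. With probability at least $1-\delta$, the set
$$\{z\in\Gamma:\big|\log|H_0/\tilde H|\big|>1\} \tag{12}$$
consists of at most $8n$ intervals of total angle $\lesssim n\nu/\ell\lesssim\beta$. It is then covered by at most $Kn$ arcs.

By Chebyshev's inequality, $\sum_{t\le\ell}e^2(t)$ lies in $[\ell/2,2\ell]$ except with probability $8/\ell\le\delta$. In that case $\tilde\sigma^2\le2$. Also, by Lemma C.1(iii) and the triangle inequality, the preliminary estimate has $\|T_\theta\|,\|\mu_\theta\|\le e^{K\nu}$ on the horizon $\ell$. Lemma B.2 with $\tau=1$ then gives $\tilde\sigma\gtrsim1$, except with probability $e^{Kn\nu-\ell}\le\delta$.

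We now condition on values of $e(1),\dots,e(\ell)$ for which these properties hold. This fixes $\tilde H$, $\tilde\sigma$, $\mathcal M$ and the function $s$. Fix a family $\mathcal A$ of at most $Kn$ arcs which covers both (12) and the set $\Omega$ of Lemma C.6. That lemma gives
$$|g_N|\lesssim\lambda|\tilde H|\quad\text{outside the arcs of }\mathcal A. \tag{13}$$

Let $\mathbf e(z)=\sum_{t=1}^Ne(t)z^t$, and let $E_0$ be the event $\max_{|z|=1}|\mathbf e(z)|\le K\sqrt{N\lambda}$. By Bernstein's inequality for polynomials, this maximum is at most twice the maximum over $8N$ equally spaced points. A union bound shows that $E_0$ has unconditional probability at least $1-\delta$.

We have $\sqrt N\,\mathcal F(y-m_0)=[H_0\,\mathbf e(z)]_{N-\ell}$. On $E_0$, Lemma C.6 therefore gives $|\mathcal F(y-m_0)|\lesssim\lambda^{3/2}|\tilde H|$ outside $\mathcal A$. Moreover, $\|y-m_0\|\le e^{1+\nu}\|\mathbf e\|\lesssim e^{2\nu}$. Hence
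$$s(y-m_0)\lesssim1\quad\text{on }E_0. \tag{14}$$

*Step 2: the random draw is almost independent of the data.* Let $\pi$ be the distribution on $\mathcal M$ with $\pi(m)\propto e^{-s(m_0-m)}$. It does not depend on $e(t)$, $t>\ell$.

The function $s$ is even and subadditive. By (14), $|s(y-m)-s(m_0-m)|\lesssim1$ for all $m$ on $E_0$. Hence $\Pr(\tilde m=m\mid y)\le K\pi(m)$ on $E_0$. For any events $B_m$ determined by the data, it follows that
$$\Pr(E_0\cap B_{\tilde m})\le K\sum_m\pi(m)\Pr(B_m). \tag{15}$$

The rounded version $m^*$ of $m_0$ has $s(m_0-m^*)\le1$, because $\sqrt Ne^{-2\nu}\le e^{-\nu}\le|\tilde H|$ on $\Gamma$. So the normalizing sum of $\pi$ is at least $1/e$.

By Lemma B.1, at most $(KN^2(j+1)e^{4\nu})^{4n}$ points of $\mathcal M$ have $s(m_0-m)\le j$. Thus $\sum_me^{-s(m_0-m)/2}\le e^{Kn\nu}$, and
$$\pi\{m:s(m_0-m)>x\}\le e^{1+Kn\nu-x/2}.$$
By (14) and (15), on $E_0$ and outside an event of probability $K\delta$,
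$$s(y-\tilde m)\lesssim n\nu. \tag{16}$$

*Step 3: dangerous arcs are marked.* In each arc $\Lambda\in\mathcal A$, fix a point $z_\Lambda$ which maximizes $|g_N/\tilde H|$. For fixed $m$,
$$\mathcal F(y-m)(z_\Lambda)=\text{constant}+\frac1{\sqrt N}\sum_{t=\ell+1}^Ne(t)\,z_\Lambda^t\,g_{N-\ell-t}(z_\Lambda).$$
By Lemma C.7, this complex Gaussian variable has variance $\gtrsim|g_N(z_\Lambda)|^2/(n^2\lambda)$. Its real or its imaginary part carries at least half of the variance. Whatever the mean, the probability that its modulus is less than $\delta|g_N(z_\Lambda)|/(n^2\sqrt\lambda)$ is therefore $\lesssim\delta/n$.

Take a union bound over $\mathcal A$ and apply (15). On $E_0$ and outside an event of probability $K\delta$,
$$|g_N(z_\Lambda)|\le\frac{n^2\sqrt\lambda}{\delta}\,|\mathcal F(y-\tilde m)(z_\Lambda)|\quad\text{for all }\Lambda\in\mathcal A .$$
If $z_\Lambda$ lies in no marked arc, then (6), (16) and the choice of $z_\Lambda$ give
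$$|g_N|\lesssim\frac{n^3\lambda^2\nu}{\delta}|\tilde H|\le\frac{\nu^4}\delta|\tilde H|\quad\text{on all of }\Lambda. \tag{17}$$

*Step 4: the cost of the corrected model.* Remove the conditioning, and intersect the events above with that of Lemma C.4 for the full sample. The total probability lost is at most $K\delta$.

We have $\rho(\hat\theta_N)\lesssim n\nu$. The set $\{|\tilde H|>e^2|\hat H|\}$ is contained in the union of (12) and its counterpart for $\hat H$, so it is covered by $Kn$ arcs. Together with (16), this gives $J\lesssim n^2\nu$. The order of $\theta^\dagger$ is thus at most $n+dJ\lesssim\nu^4$.

Let $\kappa=(1-9\beta)^{dJ/2}$. For $|w|\le1$ and $0<r<1$,
$$\Big|\frac{1-w}{1-rw}\Big|\le\frac2{1+r}\le r^{-1/2}.$$
Hence $|\kappa Q|\le1$ on the closed unit disc. For $z\in\Gamma$ there are two cases.

- If $z$ is within angle $2\beta$ of some $\zeta_j$, the corresponding fraction in $Q$ has modulus at most $3\beta/(9\beta)$. So $|\kappa Q(z)|\le3^{-d}\le e^{-2\nu}$, while $|g_N/\hat H|\lesssim\lambda e^{2\nu}$ by Lemmas C.6 and C.1(iii).
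- Otherwise $z$ lies in no marked arc, so $|\tilde H(z)|\le e^2|\hat H(z)|$. If $z\in\Lambda\in\mathcal A$, then $z_\Lambda$ lies in no marked arc either. Thus (13) or (17) applies at $z$.

In both cases $|\kappa Qg_N/\hat H|\lesssim\nu^4/\delta$. By Lemma C.1(i), the matrix $W=T[\kappa Q]$ satisfies
$$\|W\|\le1,\qquad \|WT_{\hat\theta_N}\|\lesssim\nu^4/\delta .$$
The prediction error of $\theta^\dagger$ is $\kappa^{-1}W\epsilon_{\hat\theta_N}$, so Lemma C.2 yields
$$N\big(1+\mathcal E_N(\theta^\dagger)\big)\le\kappa^{-2}\big(N+K\nu^{10}/\delta^2\big).$$
Finally, $\kappa^{-2}\le e^{18\beta dJ}\le1+K\nu^8/N$. ∎

### D. Proof of Theorem 4.4

The hypotheses force $n$ to be large. Let $k=\lfloor n/3\rfloor$ and $b=k/N$. Spectral factorization gives $\sigma_1>0$ and a real polynomial $C_1$ of degree at most $k$, with $C_1(0)=1$ and no zeros in the closed unit disc, such that
$$\sigma_1^2|C_1|^2=|1-z|^{2k}+b^{2k}\quad\text{for }|z|=1.$$
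Put $H_1=C_1/(1-z)^k$. We compare the two hypotheses $(H_0,\sigma)=(1,1)$ and $(H_0,\sigma)=(H_1,\sigma_1)$. Under either, $m_0$ can be any element of $\mathcal P_{2k}$: take $G_0=z(1-z)P/(1-z)^{2k}$ with $\deg P<2k$.

*Step 1: the hypotheses cannot be distinguished.* Let $\Pi$ be the projection on $\mathcal P_{2k}^\perp$. Then $\Pi y$ is a function of the $k$th differences of the additive noise at the times $k<t\le N$.

Under the second hypothesis, these differences are stationary with spectrum $|1-z|^{2k}+b^{2k}$. They thus have the law of $\Delta^k(w+g)$, where $\Delta^kg=b^kw'$ and $w,w'$ are independent standard white noises. Lemma C.5 gives $\|\Pi g\|\le2^{-k}\|w'\|$. Hence the two laws of $\Pi y$ are within $2^{-k}\sqrt N\le1/10$ in total variation.

Draw $m_0$ from an isotropic Gaussian distribution on $\mathcal P_{2k}$. As its variance tends to infinity, the law of $((I-\Pi)y,\Pi y)$ approaches that of $(m_0,\Pi y)$ in total variation, under either hypothesis. For a large variance the two laws of $y$ are therefore within $1/3$. Every test then errs with probability at least $1/3$ under one of the hypotheses.

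*Step 2: no model is good under both.* Let $T=T[H_1]$. For an arbitrary monic noise model $H$, let $W=T[H^{-1}]$. By (2), the values of $N\mathcal E_N$ under the two hypotheses are at least
$$X_0=\|W\|_F^2-N,\qquad X_1=\|WT\|_F^2-N,$$
whatever $m_0$ is. Use the inequality between arithmetic and geometric means, and then Lemma C.3 with $S_\theta=H_1$ and $\mu_\theta=0$:
$$X_0+X_1\ge N\det(I+TT^T)^{1/N}-2N\ge2\log\det\frac{I+TT^T}2\ge NL(a)-Ne^{-aN/2}M(a/2)^2. \tag{18}$$

On the unit circle, $\log|H_1|=\varphi-\int\varphi$, where
$$\varphi=\tfrac12\log\big(1+(b/|1-z|)^{2k}\big)\ge0 .$$
Since $\log(1+x^{2k})\le k\log(1+x^2)$, we have $\int\varphi\lesssim kb$. Also $\varphi\ge k\log2$ for $|\omega|\le b/2$.

The function $f_a$ is the Poisson integral of $\varphi-\int\varphi$. For $b\le a\le1$ this gives $\log M(a/2)\le K_1k$, with $K_1$ absolute. Choose $a=(4K_1+2)b$, which is at most one because $N\ge Kn$. The last term in (18) is then at most $Ne^{-k}\le1$.

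The Poisson kernel is $\gtrsim1/a$ for $|\omega|\le2a$. Hence $f_a\ge ck-Kkb\gtrsim k$ for $|\omega|\le a$, and $NL(a)\gtrsim k^2$. We conclude that $X_0+X_1\ge2c_1n^2$ for an absolute $c_1>0$.

Given a method, accept the first hypothesis when its output has $X_0<c_1n^2$. Whenever this test errs, $\mathcal E_N\ge c_1n^2/N$. By Step 1, this has probability at least $1/3$ under one hypothesis on average over $m_0$, and hence for some $m_0$. ∎

## Appendix B: Exponential Inequalities

We use the following consequence of [6, Th. 6.2.1]: $s$ real polynomials of degree at most $h$ in $p\ge2$ variables have at most $(50hs)^p$ sign patterns in $\{-,0,+\}^s$.

**Lemma B.1:** Let $X\ge\gamma>0$.

(i) The vectors $m_\theta$, $\theta\in\mathbb R^{4n}$, within sup-norm distance $X$ of a given point lie in at most $(KN^2X/\gamma)^{4n}$ half-open cells of the grid of mesh $\gamma$.

(ii) Let $\Theta'\subset\mathbb R^{4n}$ be a set on which $\|T_\theta\|,\|\mu_\theta\|\le X$. It has a subset of at most $(KN^3X/\gamma)^{4n}$ points, called a $\gamma$-net, such that each $\theta\in\Theta'$ has a net point $\theta'$ with $\|T_\theta-T_{\theta'}\|\le\gamma$ and $\|\mu_\theta-\mu_{\theta'}\|\le\gamma$.

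*Proof:* The entries of $m_\theta$, $\mu_\theta$ and $T_\theta$ are polynomials in $\theta$ of degree at most $2N$. In (i), the cell is determined by comparing each of $N$ entries with at most $KX/\gamma$ grid values, so the bound on sign patterns applies. For (ii), apply the same argument, with mesh $\gamma/N$, to $\mu_\theta$ and the first column of $T_\theta$. Then choose one point of $\Theta'$ for each occupied cell. ∎

**Lemma B.2:** Let $X\ge1$ and $\tau>0$. Consider the event that $\|\mathbf e\|\ge1$ and that some $\theta\in\mathbb R^{4n}$ with $\|T_\theta\|,\|\mu_\theta\|\le X$ satisfies $\|\epsilon_\theta\|\le e^{-2\tau}\|\mathbf e\|$. Its probability is at most
$$(KN^3Xe^{2\tau}/\tau)^{4n}\,e^{-\tau N}.$$

*Proof:* For fixed $\theta$, a change of variables with $\det T_\theta=1$ gives
$$E\exp\big(\tfrac12\|\mathbf e\|^2-\tfrac12e^{2\tau}\|\epsilon_\theta\|^2\big)=e^{-\tau N}.$$
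By Markov's inequality, $\Pr(\|\epsilon_\theta\|\le e^{-\tau}\|\mathbf e\|)\le e^{-\tau N}$. Take a $\gamma$-net with $\gamma=\tau e^{-2\tau}/2$. On the event in question, some net point has
$$\|\epsilon_{\theta'}\|\le(e^{-2\tau}+2\gamma)\|\mathbf e\|\le e^{-\tau}\|\mathbf e\|.$$
A union bound completes the proof. ∎

**Lemma B.3:** With probability at least $1-\delta$, every $\theta\in\mathbb R^{4n}$ with $V_N(\theta)\le V_N(\theta_0)$ satisfies
$$\rho(\theta)\lesssim n(\lambda+\log\|T_\theta\|).$$

*Proof:* For fixed $\theta$, Gaussian integration gives
$$E\exp\big(\tfrac14\|\mathbf e\|^2-\tfrac14\|\epsilon_\theta\|^2\big)=e^{-\rho(\theta)/2}. \tag{19}$$
Let $R^2=2N/\delta$. Then $\|\mathbf e\|\le R$ with probability at least $1-\delta/2$. In that case $\|\epsilon_\theta\|\le\|\mathbf e\|$ implies $\|\mu_\theta\|\le(1+\|T_\theta\|)R$.

For $j\ge1$, let
$$\Theta_j=\{\theta:\ \|T_\theta\|\le2^j,\ \|\mu_\theta\|\le2^{j+1}R,\ \rho(\theta)>K_1n(\lambda+j)\}.$$
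With $\gamma=1/(4R^2)$, this set has a $\gamma$-net of at most $e^{Kn(\lambda+j)}$ points, where $K$ does not depend on $K_1$.

If $\|\epsilon_\theta\|\le\|\mathbf e\|\le R$ for some $\theta\in\Theta_j$, then a net point has $\|\epsilon_{\theta'}\|^2\le\|\mathbf e\|^2+2$. By (19), each net point does so with probability at most $\exp(\frac12-\frac12K_1n(\lambda+j))$. For $K_1$ large, the sum over all net points and all $j$ is at most $\delta/2$. The claim follows by taking, for each $\theta$, the least $j\ge1$ with $\|T_\theta\|\le2^j$. ∎

## Appendix C: Bounds on Filters and Polynomials

**Lemma C.1:**

(i) If $a\ge0$ and $F$ is analytic in a neighborhood of $|z|\le e^{-a}$, then $\|T[F]\|\le e^{aN}\max_{|z|=e^{-a}}|F|$.

(ii) If $|w|\le1$ and $0<b\le a$, then
$$\frac ba\le\Big|\frac{1-e^{-b}w}{1-e^{-a}w}\Big|\le\min\{2,e^{a/2}\}.$$

(iii) If $\theta\in\Theta(n,1)$, then $e^{-\nu}\le|H_\theta|\le e^\nu$ on $\Gamma$. Consequently $M(1/N)\le e^{2\nu}$ and $\|T_\theta\|\le e^{1+2\nu}$.

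*Proof:* For (i), conjugate $T[F]$ by $\operatorname{diag}(e^{-at})$ and use Parseval's identity. The fraction in (ii) maps the unit disc onto the disc with diameter
$$\Big[\frac{1-e^{-b}}{1-e^{-a}},\ \frac{1+e^{-b}}{1+e^{-a}}\Big],$$
and these endpoints obey the stated bounds. For (iii), each factor $|1-\alpha z|$ lies in $[1/(2N),2]$ on $\Gamma$, and $(4N)^n\le e^\nu$. ∎

**Lemma C.2:** If $\|W\|\le1$ and $\|WT_\theta\|\le X$ with $X\ge1$, then
$$\|WT_\theta\|_F^2+\|W\mu_\theta\|^2\le N+KX^2\rho(\theta).$$

*Proof:* Let $s_i$ be the singular values of $T_\theta$. Since $\sum\log s_i=0$, the first term of $\rho$ equals $\sum\log\cosh\log s_i$, which is nonnegative. The ordered singular values of $WT_\theta$ are at most $\min(s_i,X)$. Considering $s\le e$ and $s>e$ separately gives
$$\min(s,X)^2\le1+2\log s+KX^2\log\cosh\log s\qquad(s>0).$$
Summing over $i$ bounds the Frobenius norm. Also $W(I+T_\theta T_\theta^T)W^T\preceq(1+X^2)I$, so $\|W\mu_\theta\|^2\le2(1+X^2)\rho(\theta)$. ∎

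The next lemma is a finite horizon form of Szegő's formula for the prediction error variance.

**Lemma C.3:** For $\theta,\theta_0\in\Theta(n,1)$ and $a>0$,
$$NL(a)\le2\rho(\theta)+Ne^{-aN/2}M(a/2)^2 .$$
In particular, $NL(10\nu/N)\le2\rho(\theta)+1$.

*Proof:* By successive Schur complements, $\det(I+T_\theta T_\theta^T)=\prod_{t=1}^Nv_t$, where
$$v_t=\min\Big\{\sum_{j<t}\big(P_j^2+(PS_\theta)_j^2\big):\ \deg P<t,\ P(0)=1\Big\}\ge2 .$$
Here subscripts denote Taylor coefficients. Let $t\ge N/2$, let $P$ attain the minimum, and put $\varepsilon=e^{-aN/2}M(a/2)^2$. Parseval's identity on $|z|=e^{-a/2}$ gives
$$\sum_{j\ge t}(PS_\theta)_j^2e^{-2aj}\le e^{-at}M(a/2)^2\sum_jP_j^2\le\varepsilon v_t .$$
On $|z|=e^{-a}$ we therefore have $\int|P|^2(1+|S_\theta|^2)\le(1+\varepsilon)v_t$. Concavity of the logarithm, $\int\log|P|\ge0$ and $\int f_a=0$ now give
$$L(a)=\int\log\frac{1+|S_\theta|^2}2\le\log\frac{v_t}2+\varepsilon .$$
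Average this over the indices $t\ge N/2$, of which there are at least $N/2$. The particular case follows from $M(1/N)\le e^{2\nu}$. ∎

**Lemma C.4:** On the event of Lemma B.3, PEM over $\Theta(n,1)$ has $\rho(\hat\theta_N)\lesssim n\nu$. Moreover, for $\theta=\hat\theta_N$ and $0<b\le1/N$, the set $\{|f_b|>1\}$ consists of at most $8n$ intervals of the circle, of total length $\lesssim n\nu/N$.

*Proof:* The first claim follows from Lemmas B.3 and C.1(iii). With $a=10\nu/N$, Lemma C.3 gives $L(a)\lesssim n\nu/N$.

The difference $f_b-f_a$ is a signed sum of $4n$ logarithms of the moduli in Lemma C.1(ii). Each has mean zero and is at most $a/2$, so its mean modulus is at most $a$. Thus $\int|f_b-f_a|\le4na$. Markov's inequality, applied to $\{|f_a|>1/2\}$ and $\{|f_b-f_a|>1/2\}$, bounds the total length.

Each of the equations $f_b=\pm1$ is a trigonometric equation of degree at most $2n$, and is nontrivial because $\int f_b=0$. Together they have at most $8n$ roots. ∎

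**Lemma C.5:** If $g\in\mathbb R^N$ and $1\le j\le N/2$, then
$$\operatorname{dist}(g,\mathcal P_{2j})\le\Big(\frac N{2j}\Big)^j\|\Delta^jg\|.$$

*Proof:* This is a discrete Jackson inequality. The quadratic form $\sum_{t=1}^{N-1}t(N-t)(g_{t+1}-g_t)^2$ belongs to the symmetric operator
$$g_t\mapsto(t-1)(N-t+1)(g_t-g_{t-1})-t(N-t)(g_{t+1}-g_t).$$
This operator maps $t^i$ to $i(i+1)t^i$ plus terms of lower degree. The discrete orthogonal polynomials are therefore its eigenvectors, with eigenvalues $i(i+1)$. Since $t(N-t)\le N^2/4$, we get $\operatorname{dist}(g,\mathcal P_i)\le\frac N{2i}\|\Delta g\|$. Subtracting an element of $\mathcal P_i$ from $g$ improves this to
$$\operatorname{dist}(g,\mathcal P_i)\le\frac N{2i}\operatorname{dist}(\Delta g,\mathcal P_{i-1}).$$
Apply this to the successive differences of $g$, which have length at most $N$, with $i=2j,\dots,j+1$. ∎

The last two lemmas use the notation of Section IV-B and the hypotheses of Theorem 4.3.

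**Lemma C.6:** There is a union $\Omega$ of at most $Kn$ arcs, not depending on the data, such that for every polynomial $P$, every $0\le\tau\le N$ and every $z\in\Gamma$,
$$|[H_0P]_\tau(z)|\lesssim\lambda\max_\Gamma|P|\times\begin{cases}|H_0(z)|,&z\notin\Omega,\\ e^{\nu},&\text{in all cases}.\end{cases}$$

*Proof:* Let $v(j)=\Pr(-\ell\le j-U\le\tau)$ and $\hat v(\omega)=\sum_jv(j)e^{-ij\omega}$. For $j\ge0$ we have $v(j)=\Pr(U\ge j-\tau)$, so
$$[H_0P]_\tau(z)=\int(H_0P)(ze^{i\omega})\,\hat v(\omega).$$
The sequence $v$ is the indicator of an interval convolved with the law of $U$. With $h=\lfloor\ell/d\rfloor$, this gives
$$|\hat v(\omega)|\le\min\Big\{3N,\frac\pi{|\omega|}\Big\}\,\min\Big\{1,\frac\pi{h|\omega|}\Big\}^d .$$
The first factor has average $\lesssim\lambda$, which proves the general bound.

Let $b=e\pi/h\lesssim\nu^3/N$. For $|\omega|\ge b$, the second factor is at most $e^{-2\nu}$, while $|H_0(ze^{i\omega})|\le e^{2\nu}|H_0(z)|$.

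For $|\omega|<b$, each factor $1-\alpha z$ of the numerator or denominator of $H_0$ changes by at most $b$. If all nonconstant factors satisfy $|1-\alpha z|\ge2nb$, it follows that $|H_0(ze^{i\omega})|\le4|H_0(z)|$. Since $|1-w|\ge|\arg w|/\pi$, this condition can fail only on $2n$ intervals, each of angle $\lesssim nb\lesssim\beta$. Let $\Omega$ cover them. ∎

**Lemma C.7:** For $z\in\Gamma$, the numbers $g_\tau=[H_0]_\tau(z)$ satisfy
$$|g_N|^2\lesssim\frac{n^2\lambda}N\sum_{\tau=0}^{N-2\ell-1}|g_\tau|^2 .$$

*Proof:* Write $H_0=C_0/D_0$, and let $s_\tau$ be the partial sum of degree $\tau$ of the Taylor series of $H_0$ at $z$. Then $g_\tau=E\,s_{\tau+U}$, and
$$\sum_{\tau\ge0}s_\tau x^\tau=\frac{C_0(zx)}{(1-x)D_0(zx)}=\frac{C_0(zx)}{\prod_{i=0}^n(1-\alpha_ix)},\qquad|\alpha_i|\le1 .$$
Put $h=\lfloor N/(8n)\rfloor$ and $r=1-(\log h)/h$, and define
$$p(x)=(1-x)\frac{1-(rx)^h}{1-rx},\qquad P(x)=\prod_{i=0}^np(\alpha_ix).$$
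On the closed unit disc, $|p|\le\frac2{1+r}(1+r^h)\le1+K\lambda/h$. Hence $|P|^2\le1+\varepsilon$ there, with $\varepsilon=Kn^2\lambda/N$. Since $P(0)=1$, Parseval's identity gives $\sum_{j\ge1}|P_j|^2\le\varepsilon$.

The polynomial $P$ has degree at most $N/4$ and is divisible by $\prod_i(1-\alpha_ix)$. Therefore $\sum_jP_js_{\tau-j}=0$ for $\tau\ge N/2$. As $U\ge0$, the same recursion holds for $g$.

Let $Z_\tau=\sum_{0\le j<\tau}|g_j|^2$. For $\tau\ge N/2$, the Cauchy–Schwarz inequality gives $|g_\tau|^2\le\varepsilon Z_\tau$, and so $Z_{\tau+1}\le(1+\varepsilon)Z_\tau$. Thus
$$|g_N|^2\le\varepsilon(1+\varepsilon)^{2\ell}Z_{N-2\ell}.$$
The lemma follows because $\varepsilon\ell\lesssim1$. ∎

## References

[1] M. C. Campi and E. Weyer, "Finite sample properties of system identification methods," *IEEE Trans. Automat. Contr.*, vol. 47, pp. 1329–1334, 2002.

[2] W. W. Chen and R. S. Deo, "Bias reduction and likelihood-based almost exactly sized hypothesis testing in predictive regressions using the restricted likelihood," *Econometric Theory*, vol. 25, 2009.

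[3] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Generalization in adaptive data analysis and holdout reuse," in *Adv. Neural Inform. Process. Syst.*, 2015.

[4] U. Ghai, H. Lee, K. Singh, C. Zhang, and Y. Zhang, "No-regret prediction in marginally stable systems," in *Proc. Conf. Learning Theory*, 2020.

[5] L. Ljung, *System Identification: Theory for the User*, 2nd ed. Prentice-Hall, 1999.

[6] J. Matoušek, *Lectures on Discrete Geometry*. Springer, 2002.

[7] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *Proc. IEEE Symp. Foundations of Computer Science*, 2007.

[8] C. R. Nelson and H. Kang, "Spurious periodicity in inappropriately detrended time series," *Econometrica*, vol. 49, 1981.

[9] D. M. Ostrovskii, "Near-optimal and tractable estimation under shift-invariance," arXiv:2411.03383.

[10] M. Petreczky, J. Leth, E. Lukács, and B. Daróczy, "From PAC bounds on the generalization error to PAC bounds on the parameter estimation error," arXiv:2611.09767.

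[11] Q. I. Rahman and G. Schmeisser, *Analytic Theory of Polynomials*. Oxford Univ. Press, 2002.

[12] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," in *Proc. Conf. Learning Theory*, 2018.

[13] C. Stamouli, I. Ziemann, and G. J. Pappas, "Rate-optimal non-asymptotics for the quadratic prediction error method," arXiv:2404.07937.

[14] A. Tsiamis and G. J. Pappas, "Linear systems can be hard to learn," arXiv:2104.01120.

[15] S. Tu, R. Frostig, and M. Soltanolkotabi, "Learning from many trajectories," arXiv:2203.17193.

[16] W. H. Wong and X. Shen, "Probability inequalities for likelihood ratios and convergence rates of sieve MLEs," *Ann. Statist.*, vol. 23, 1995.

[17] I. Ziemann and S. Tu, "Learning with little mixing," in *Adv. Neural Inform. Process. Syst.*, 2022.
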